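\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\mb}{\overline m}
\newcommand{\xb}{\overline x}
\newcommand{\yb}{\overline y}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}
\newenvironment{pf}[1][Proof.]{\noindent\textbf{#1} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{\textbf{Singular Control with Tipping Points:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resource whose stock follows a diffusion is extracted until the stock first falls to an unknown, independent level. D\'ecamps, Gensbittel, Mariotti, and Villeneuve solved this problem under regularity, concavity, and hazard-rate assumptions. We give a short, self-contained proof of their solution under the same assumptions. A single formula describes the value on the whole state space, and a change of unknown turns the singular free-boundary equation into a monotone equation with no singularity. The proof also determines exactly when an optimal control exists, and shows that their approximate controls, which extract at rate $1/\varepsilon$, lose only $\mathcal O(\varepsilon)$.
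\end{abstract}

\section{Introduction}

An aquifer or a forest may be damaged for good once it is depleted past a critical level, and those who exploit it seldom know where that level lies. Each new low of the stock either triggers the damage or shows that the critical level is lower still. Extraction is thus a source of income, of risk, and of information.

D\'ecamps, Gensbittel, Mariotti, and Villeneuve \cite{DGMV} model this situation as a singular control problem for a diffusion $X$ and its running minimum $M$. They assume, among other things, that the drift and the post-tipping value $U$ are concave and that the law $F$ of the tipping point has a decreasing reverse hazard rate; the full list is Assumptions \ref{A1}--\ref{A5} below. Their main result is an explicit value function, built from a boundary $b$ that solves an ode and meets the diagonal at a level $\mb$. When $M\le\mb$, it is optimal to reflect $X$ at $b(M)$. When $M>\mb$, the stock should first be brought down to $\mb$, either at once or at a very high rate.

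The proof in \cite{DGMV} begins with a family of auxiliary control problems. Because the ode is singular at the origin, $b$ is then obtained through two monotone approximations. The candidate value function is verified on three regions, and the high-rate controls are studied by a time change. We prove the same result \cite[Propositions 3--7]{DGMV}, under the same assumptions, without any of these steps.

Our first observation is that the value function is
\[
W(x,m)=F(m)\,v(x,b(m))
\]
on the \emph{whole} state space, provided $b$ is allowed to pass below the diagonal. Here $v(\cdot,\beta)$ is the smooth solution to the classical one-dimensional variational inequality with barrier $\beta$, and it is given by one integral. The variational inequality for $W$ then holds whatever $b$ is. Only the boundary condition on the diagonal has to be arranged.

Our second observation is that this condition is best read as an equation for $w(m):=W(m,m)$. It takes the form
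\[
w'=fU+F\,P(m,w/F),\qquad w(0)=0,
\]
where $f=F'$ and $P$ is continuous, positive, and nonincreasing in its second argument. The factor $F$ removes the singularity. Existence follows from Peano's theorem, and uniqueness from monotonicity.

A single application of It\^o's formula then measures the loss of any control relative to $W$. This gives the upper bound and the optimality of reflection. It also gives an $\mathcal O(\varepsilon)$ bound for the high-rate controls and an exact criterion for the existence of an optimal control. The introduction of \cite{DGMV} announces such a rate and the possibility of nonexistence, while its formal statements establish convergence only.

\paragraph{Related Literature}
Extraction under an unknown threshold goes back, for deterministic dynamics, to Kemp \cite{Kemp}; see also Tsur and Zemel \cite{TZ}. The diffusion problem with a known threshold, and the smooth barrier solutions $v(\cdot,\beta)$, are due to Shreve, Lehoczky, and Gaver \cite{SLG}. Boundaries described by an ode in a running extremum are familiar in optimal stopping (Peskir \cite{Peskir}). In singular control, they appear in Ferrari and Rodosthenous \cite{FR} and Dai, Guan, Liang, and Luo \cite{DGLL}.

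The closest work is \cite{DGMV}. We use none of its results, but we borrow three of its ideas: the Markovian reduction, the treatment of jumps by integration along the diagonal (its Lemma 3), and a contraction argument for the reflected process near $\mb$. The product form of $W$ is also implicit in its formulas for $m\le\mb$. What we add is the use of this form for all $m$, together with the equation for $w$. Uniqueness under a one-sided monotonicity condition is a classical device (Hartman \cite[Chapter III]{Hartman}). Reflection problems that involve a running extremum are also solved by Chaumont and Doney \cite{CD}, Doney and Zhang \cite{DZ}, and, for boundaries with Lipschitz constant less than one, in \cite{DGLL}.

\medskip

Section 2 sets out the model. Section 3 contains the Markovian reduction and the verification lemma. Section 4 constructs the boundary and proves the main result, Theorem \ref{main}. Section 5 concludes, and the Appendix constructs the reflected process.

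\section{Problem Formulation}

The model and the numbering of the assumptions are those of \cite{DGMV}.

\paragraph{Reserves and Controls}
Fix a Brownian motion $B$ with its augmented filtration, a discount rate $r>0$, and an interval $\CI=(\alpha,\infty)$ with $-\infty\le\alpha<0$. Write $\CL:=\mu\,\partial_x+\frac12\sigma^2\partial_{xx}$.

\begin{Ass}\label{A1}
On $\CI$, the coefficients $\mu$ and $\sigma$ are Lipschitz and $\sigma$ is positive. Both endpoints of $\CI$ are natural for the diffusion generated by $\CL$.
\end{Ass}

A control is an adapted, nondecreasing, right-continuous process $L$ with $L_{0-}=0$. The corresponding reserves solve
\begin{equation}\label{sde}
\mathrm dX_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t-\mathrm dL_t,\qquad X_{0-}=x>0.
\end{equation}
We write $L\in\CA(x)$ if $X$ remains in $\CI$ and $\Delta L_t\le (X_{t-})^+$ for all $t$. Let $\tau_y:=\inf\{t\ge0:X_t\le y\}$. Then $X\ge0$ on $[0,\tau_0]$. A control that we specify only up to $\tau_0$ is held constant afterwards.

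\paragraph{The Tipping-Point Problem}
The tipping point is a random variable $Y$, independent of $B$, with distribution function $F$.

\begin{Ass}\label{A2}
For some $\yb>0$, the law of $Y$ has a density $f$ that is Lipschitz and positive on $[0,\yb]$ and zero elsewhere.
\end{Ass}

Given a continuation value $U:\CI\to\RR_+$, the problem is
\[
\overline V(x):=\sup_{L\in\CA(x)}\overline V(x;L),\qquad
\overline V(x;L):=\EE\left[\int_{[0,\tau_Y]}\ee^{-rs}\dd L_s+\ee^{-r\tau_Y}U(X_{\tau_Y})\right],
\]
where the last term is zero if $\tau_Y=\infty$.

\section{Dynamic Programming}

In this section, $U$ is $\CC^1$ with $U'\ge1$ on $[0,\infty)$. This is part of Assumption \ref{A4} below.

\subsection{The Markovian Problem}

Let $\CJ:=\{(x,m):0<m\le x\}$. For $(x,m)\in\CJ$ and $L\in\CA(x)$, set $M_t:=m\wedge\inf_{s\le t}X_s$ and $M_{0-}:=m$. Define a nonnegative random measure by
\[
\mathrm d\Pi_s:=F(M_{s-})\dd L_s-U(M_s)\dd[F(M_s)].
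\]
The second term has continuous part $-U(M_s)f(M_s)\dd M^c_s$ and atoms $U(M_s)[F(M_{s-})-F(M_s)]$. The Markovian problem of \cite{DGMV} is
\begin{equation}\label{V}
V(x,m):=\sup_{L\in\CA(x)}V(x,m;L),\qquad V(x,m;L):=\EE\left[\int_{[0,\tau_0]}\ee^{-rs}\dd\Pi_s\right].
\end{equation}

\begin{proposition}\label{markov}
For $x>0$ and $L\in\CA(x)$,\footnote{In \cite[Proposition 1]{DGMV}, the last expectation is replaced by $U(x)$, which overlooks a possible jump at time $0$. Under Assumptions \ref{A1}--\ref{A5} this does not affect the value, as Theorem \ref{main}(i) shows.}
\[
\overline V(x;L)=V(x,x;L)+[1-F(x)]\,\EE[L_0+U(x-L_0)].
\]
\end{proposition}

\begin{pf}
The event $\{Y\ge x\}$, on which $\tau_Y=0$, contributes the last term. Now fix a path of $B$, and let $m=x$ and $y<x$. We have $\tau_y>s$ if $y<M_s$, and $\tau_y\le s$ if $y>M_s$. Hence, under $f(y)\dd y$ on $[0,x)$, the sets $\{\tau_y>s\}$ and $\{\tau_y\ge s\}$ have masses $F(M_s)$ and $F(M_{s-})$. In particular, the image of this measure by $y\mapsto\tau_y$ is $-\mathrm d[F(M_s)]$ on $[0,\infty)$. As $X_{\tau_y}=M_{\tau_y}$, Fubini's theorem shows that $\{Y<x\}$ contributes $V(x,x;L)$.
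\end{pf}

\subsection{Verification and the Loss of a Control}

Call $W:[0,\infty)^2\to\RR$ a \emph{test function} if $W(0,0)=0$, $W(x,m)=W(x,m\wedge\yb)$, the functions $W,W_x,W_{xx},W_m$ are continuous on $[0,\infty)\times[0,\yb]$, and
\begin{equation}\label{hjb}
(\CL-r)W(x,m)\le0,\qquad W_x(x,m)\ge F(m),\qquad W_m(m,m)=U(m)f(m)
\end{equation}
for $0\le m\le\yb$ and $x\ge m$. For $m,z\in[0,x]$, let
\begin{equation}\label{j}
j(x,m,z):=\int_z^x[W_x(y,y\wedge m)-F(y\wedge m)]\dd y+\int_{z\wedge m}^m[U(y)-U(z)-(y-z)]f(y)\dd y.
\end{equation}
Both integrands are nonnegative. The \emph{loss} of a control is the nondecreasing process
\[
\Lambda_t:=\int_0^t(r-\CL)W(X_s,M_s)\dd s+\int_0^t[W_x(X_s,M_s)-F(M_s)]\dd L^c_s+\sum_{0\le s\le t}j(X_{s-},M_{s-},X_s),
\]
defined for $t\le\tau_0$. Its three terms are the costs of waiting, of extracting continuously, and of jumping. Let $\theta_R:=\inf\{t\ge0:X_t\ge R\}$.

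\begin{lemma}\label{verif}
Let $W$ be a test function, $(x,m)\in\CJ$, $L\in\CA(x)$, $R>x$, and $C_R:=\max_{[0,R]^2}W$. Then
\begin{equation}\label{loss}
\EE\left[\int_{[0,\tau_0]}\ee^{-rs}\dd\Lambda_s\right]\le W(x,m)-V(x,m;L)\le\EE[\Lambda_{\tau_0\wedge\theta_R}]+C_R\,\PP[\theta_R<\tau_0].
\end{equation}
\end{lemma}

\begin{pf}
Replacing $m$ by $m\wedge\yb$ changes none of $W(X,M)$, $\Pi$, and $\Lambda$, so assume $m\le\yb$. For $z\in[0,x]$, differentiation of $y\mapsto W(y,y\wedge m)$ and an integration by parts give, respectively,
\begin{align*}
W(x,m)-W(z,z\wedge m)&=\int_z^xW_x(y,y\wedge m)\dd y+\int_{z\wedge m}^mU(y)f(y)\dd y,\\
F(m)(x-z)&=\int_z^xF(y\wedge m)\dd y+\int_{z\wedge m}^m(y-z)f(y)\dd y.
\end{align*}
The first identity, with $z=0$, shows that $W\ge0$ on $\CJ$. Subtracting the second from the first shows that, at a jump of $L$,
\[
-\Delta W(X_s,M_s)=\Delta\Pi_s+j(X_{s-},M_{s-},X_s).
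\]
The measure $\mathrm dM^c$ is carried by $\{X=M\}$, where $W_m=Uf$. Let $T:=\tau_0\wedge\theta_R\wedge n$. Then $0\le X\le R$ on $[0,T]$, since $X$ has no upward jumps. It\^o's formula, which requires only one derivative in the finite-variation argument $M$, yields
\[
W(x,m)=\EE\left[\int_{[0,T]}\ee^{-rs}(\mathrm d\Pi_s+\mathrm d\Lambda_s)+\ee^{-rT}W(X_T,M_T)\right].
\]
For the first inequality, drop the last term and let $R,n\to\infty$, using monotone convergence. For the second, note that the last term vanishes if $T=\tau_0$, so that its expectation is at most $C_R(\ee^{-rn}+\PP[\theta_R<\tau_0])$, and let $n\to\infty$.
\end{pf}

\section{Optimal Resource Extraction}

\subsection{Assumptions}

Assumptions \ref{A1}--\ref{A2} and the next three are in force from now on. Let $H:=f/F$ on $(0,\infty)$.

\begin{Ass}\label{A3}
The derivatives $\mu'$ and $\sigma'$ exist and are Lipschitz, $\mu(0)>rU(0)$, and $\sup_{x\ge0}\mu'(x)<r$.
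\end{Ass}

\begin{Ass}\label{A4}
$U$ is concave and $\CC^2$, with $U'\ge1$. For some $u^*\ge0$, we have $U'=1$ on $[u^*,\infty)$ and $(\CL-r)U>0$ on $[0,u^*)$.
\end{Ass}

\begin{Ass}\label{A5}
On $[0,\infty)$, the drift $\mu$ is concave and twice differentiable. On $(0,\yb]$, the function $H$ is decreasing.
\end{Ass}

Set $G(s):=1-\mu'(s^+)/r$ for $s\in\RR$, so that $\inf G>0$. Since $(\mu/r-U)'\le-G$ on $[0,\infty)$, the function $\mu/r-U$ decreases from a positive value and has a unique zero $\xb>0$. On $[u^*,\infty)$ we have $(\CL-r)U=\mu-rU$, and this is nonnegative at $u^*$. Therefore $u^*\le\xb$, and
\begin{equation}\label{xbar}
U'(\xb)=1,\qquad(\CL-r)U>0\ \text{ on }[0,\xb).
\end{equation}

\subsection{An Auxiliary Family of Functions}

Let $\psi$ and $\phi$ be the increasing and decreasing positive fundamental solutions to $\CL u=ru$. As in \cite{DGMV}, define
\begin{align*}
D(\beta,x)&:=\psi'(\beta)\phi(x)-\phi'(\beta)\psi(x)>0,\\
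N(\beta,x)&:=\phi(\beta)\psi(x)-\psi(\beta)\phi(x)+\frac{\mu(\beta)}{r}\,D(\beta,x)-D(\beta,\beta)U(x).
\end{align*}
For $x\ge0$, let $h(x,s):=D(s,x)/D(s,s)$ if $s\ge x$, and $h(x,s):=1$ if $s\le x$. On $[0,s]$, the function $h(\cdot,s)$ solves $\CL u=ru$ with $u(s)=1$ and $u'(s)=0$. The whole construction rests on the function
\begin{equation}\label{v}
v(x,\beta):=\frac{\mu(x)}{r}-\int_x^\beta G(s)h(x,s)\dd s,\qquad x\ge0,\ \beta\in\RR.
\end{equation}

\begin{lemma}\label{family}
The functions $v,v_x,v_{xx},v_\beta$ are continuous, and the following holds.
\begin{itemize}
\item[(i)] $v_\beta(x,\beta)=-G(\beta)h(x,\beta)\le-\inf G$.
\item[(ii)] $v_x$ is nondecreasing in $\beta$ and equals $1$ for $\beta\le x$. In particular, $v_x\ge1$.
\item[(iii)] $(\CL-r)v(x,\beta)$ is zero for $x\le\beta$ and negative for $x>\beta$.
\item[(iv)] $v(x,\beta)-U(x)=N(\beta,x)/D(\beta,\beta)$ for $x\le\beta$.
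\end{itemize}
\end{lemma}

\begin{pf}
With $\rho(x):=\exp\int_0^x2\mu/\sigma^2$, every $\CC^2$ function $u$ satisfies
\begin{equation}\label{div}
(\rho u')'=\frac{2\rho}{\sigma^2}\,\CL u.
\end{equation}
Thus $\rho h_x(\cdot,s)$ increases on $[0,s]$ and vanishes at $s$. It follows that $h_x\le0$ and $h\ge1$, which gives (i). Because $\mu'/r+G=1$, $h(x,x)=1$, and $h_x(x,x)=0$, differentiating \eqref{v} gives
\[
v_x=1-\int_x^{x\vee\beta}G(s)h_x(x,s)\dd s,\qquad v_{xx}=-\int_x^{x\vee\beta}G(s)h_{xx}(x,s)\dd s.
\]
This proves continuity and (ii). It also shows that $(\CL-r)v=-r\int_{x\wedge\beta}^xG(s)\dd s$, which is (iii). Finally, $v(\cdot,\beta)$ and $U+N(\beta,\cdot)/D(\beta,\beta)$ both solve $\CL u=ru$ on $[0,\beta]$ with $u(\beta)=\mu(\beta)/r$ and $u'(\beta)=1$. This gives (iv).
\end{pf}

By (i), the equation $v(x,\beta)=z$ has a unique solution $\beta=\Gamma(x,z)$ for each $z\in\RR$. The function $\Gamma$ is $\CC^1$ and decreasing in $z$. By (ii), the slope
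\[
P(x,z):=v_x(x,\Gamma(x,z))
\]
is continuous, at least $1$, and nonincreasing in $z$.

Let $\eta(m):=\Gamma(m,U(m))$ and $x^0:=\eta(0)$. As $v(m,m)=\mu(m)/r$, we have $\eta(m)>m$ for $m<\xb$, and $\eta(\xb)=\xb$. By (iv), for $m\le\xb$, the number $\eta(m)$ is the only zero of $N(\cdot,m)$ in $[m,\infty)$. So $\eta$ and $x^0$ are the same as in \cite{DGMV}.

\begin{lemma}\label{eta}
$\eta'>0$ on $[0,\xb)$.
\end{lemma}

\begin{pf}
Fix $m<\xb$, and let $q:=v(\cdot,\eta(m))-U$ and $k:=h(\cdot,\xb)$. By \eqref{div}, \eqref{xbar}, and Lemma \ref{family}(iii),
\[
[\rho(q'k-qk')]'=\frac{2\rho}{\sigma^2}\,k\,(\CL-r)q<0\quad\text{on }[m,\xb).
\]
At $\xb$, the bracket equals $\rho q'=\rho(v_x-1)\ge0$. It is therefore positive at $m$, where $q=0$, and so $q'(m)>0$. Differentiating $v(m,\eta(m))=U(m)$ gives $\eta'(m)=-q'(m)/v_\beta(m,\eta(m))>0$.
\end{pf}

\subsection{The Free Boundary}

For $W(x,m)=F(m)v(x,b(m))$, the last condition in \eqref{hjb} reads
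\begin{equation}\label{ode}
F(m)\,G(b(m))\,h(m,b(m))\,b'(m)=f(m)\,[v(m,b(m))-U(m)].
\end{equation}
By a solution we mean a continuous function that satisfies \eqref{ode} for $m\notin\{0,\yb\}$. By Lemma \ref{family}(iv), wherever $b(m)\ge m$, this is the equation of \cite{DGMV}:
\begin{equation}\label{odeE}
b'(m)=E(b(m),m),\qquad E(\beta,m):=\frac{H(m)N(\beta,m)}{G(\beta)D(\beta,m)}.
\end{equation}

\begin{proposition}\label{boundary}
\begin{itemize}
\item[(i)] Equation \eqref{ode} has a solution $b$ on $[0,\infty)$ with $b(0)=x^0$, and it is the only one on any interval $[0,a]$. It is $\CC^1$ on $(0,\yb]$ and constant on $[\yb,\infty)$.
\item[(ii)] $b$ is nondecreasing on $[0,\xb]$, and $b<\eta$ on $(0,\xb]$.
\item[(iii)] There is $\mb\in(0,\xb)$ such that $b(m)>m$ for $m<\mb$ and $b(m)<m$ for $m>\mb$. Moreover, $b'(\mb-)<1$.
\end{itemize}
\end{proposition}

\begin{pf}
(i) Take $w(m):=F(m)v(m,b(m))$ as the unknown, so that $b(m)=\Gamma(m,w(m)/F(m))$ for $m>0$. Since $w'=fv+Fv_x-FGhb'$, equation \eqref{ode} is equivalent to
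\begin{equation}\label{w}
w'(m)=f(m)U(m)+F(m)\,P\!\left(m,\frac{w(m)}{F(m)}\right).
\end{equation}
The right-hand side is nonincreasing in $w$. The squared difference of two solutions is therefore nonincreasing. It vanishes at $0$, which proves uniqueness.

For existence, replace $w$ by $w^+$ on the right-hand side. The last term then lies between $0$ and $F(m)P(m,0)$, so the right-hand side extends to a bounded continuous function on $[0,\yb]\times\RR$. Peano's theorem provides a $\CC^1$ solution on $[0,\yb]$ with $w(0)=0$. It is nondecreasing, hence solves \eqref{w}. Integrating \eqref{w} gives
\[
U(0)\le\frac{w(m)}{F(m)}\le U(m)+\int_0^mP(y,0)\dd y,
\]
so that $b(0+)=\Gamma(0,U(0))=x^0$. Beyond $\yb$, equation \eqref{ode} reduces to $b'=0$.

\smallskip
(ii) In \eqref{ode}, write $U(m)=v(m,\eta(m))$. As $v_\beta<0$, we obtain $b'=\lambda(\eta-b)$ for a function $\lambda\ge0$ that is locally bounded on $(0,\infty)$. Thus $(\eta-b)'=\eta'-\lambda(\eta-b)$. Solve this linear equation on $[\delta,m]$ and let $\delta\to0$. Since $b(0)=\eta(0)$, Lemma \ref{eta} gives
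\[
\eta(m)-b(m)=\int_0^m\eta'(s)\exp\left(-\int_s^m\lambda\right)\mathrm ds>0,\qquad0<m\le\xb.
\]
It follows that $b'\ge0$ on this interval.

\smallskip
(iii) Let $d(m):=b(m)-m$. We have $d(0)>0$ and $d(\xb)<\eta(\xb)-\xb=0$, so $d$ has a first zero $\mb\in(0,\xb)$. At any zero $m$ of $d$, the left derivative of $b$ is
\[
e(m):=E(m,m)=\frac{H(m)\,[\mu(m)/r-U(m)]}{G(m)},
\]
and its right derivative is $e(m)$ or $0$. By Assumption \ref{A5}, $e$ is a product of three nonnegative, nonincreasing functions on $(0,\xb]$. Also, $e\le0$ on $[\xb,\infty)$.

Suppose that $e(\mb)\ge1$. Since $E$ is locally Lipschitz in its first argument, there is $K$ such that $d'\ge e-1-Kd\ge-Kd$ just to the left of $\mb$. Then $\ee^{Km}d(m)$ is positive and nondecreasing there, which contradicts $d(\mb)=0$. Hence $e<1$ on $[\mb,\infty)$. Both one-sided derivatives of $d$ are thus negative at each of its zeros, so $\mb$ is the only one.
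\end{pf}

On $[0,\mb]$, then, $b$ is the unique solution to \eqref{odeE} that starts from $x^0$, followed until it meets the diagonal.

\paragraph{Remark}
In \cite{DGMV}, $b$ is continued on $(\mb,\xb]$ by \eqref{odeE} instead of \eqref{ode}. That continuation enters neither the value nor the controls, but its properties also follow from the above. The computation in Lemma \ref{family}, with $D(s,x)/D(s,s)$ in place of $h(x,s)$ throughout, gives
\[
\frac{N(\beta,m)}{D(\beta,\beta)}=\frac{\mu(m)}r-U(m)+\int_\beta^mG(s)\,\frac{D(s,m)}{D(s,s)}\dd s\ge0,\qquad0\le\beta\le m\le\xb.
\]
So $E\ge0$ below the diagonal, while $E<1$ on the diagonal beyond $\mb$. By the Cauchy--Lipschitz theorem, the continuation exists and is unique. It is nondecreasing and stays strictly below the diagonal, hence below $\eta$.

\subsection{Solution of the Problem}

\subsubsection{The Candidate Value Function}

With $b$ as in Proposition \ref{boundary}, define
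\begin{equation}\label{W}
W(x,m):=F(m)\,v(x,b(m)).
\end{equation}
This is a test function. Indeed, \eqref{ode} gives, for $0<m\le\yb$,
\[
W_m(x,m)=f(m)\left\{v(x,b(m))-[v(m,b(m))-U(m)]\,\frac{h(x,b(m))}{h(m,b(m))}\right\},
\]
which extends continuously to $m=0$ and equals $U(m)f(m)$ at $x=m$. The other requirements follow from Lemma \ref{family}, which also shows that, on $\CJ$,
\begin{equation}\label{zero}
(\CL-r)W(x,m)=0\iff x\le b(m),\qquad\quad W_x(x,m)=F(m)\ \text{ if }x\ge b(m).
\end{equation}

To recover the three formulas of \cite{DGMV}, write $\beta=b(m)$. For $m\le\mb$, Lemma \ref{family} gives
\[
\frac{W(x,m)}{F(m)}=
\begin{cases}
\dfrac{\big[\phi(\beta)-\frac{\mu(\beta)}r\phi'(\beta)\big]\psi(x)-\big[\psi(\beta)-\frac{\mu(\beta)}r\psi'(\beta)\big]\phi(x)}{D(\beta,\beta)}&\text{if }m\le x\le\beta,\\[3mm]
x-\beta+\mu(\beta)/r&\text{if }x\ge\beta.
\end{cases}
\]
For $x\ge m>\mb$, we have $\beta<m$. Hence $W_x=F$, equation \eqref{w} reads $w'=fU+F$, and
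\[
W(x,m)=\frac{\mu(\mb)}r\,F(\mb)+(x-m)F(m)+\int_{\mb}^m[U(y)f(y)+F(y)]\dd y.
\]

\subsubsection{Optimal and Nearly Optimal Controls}

The next result is proved in the Appendix.

\begin{proposition}\label{reflect}
Let $(x,m)\in\CJ$ and let $\tau$ be a stopping time. On $\{\tau<\infty\}$, there is a unique control $L$ on $[\tau,\tau_0]$ for which the solution to \eqref{sde} and its running minimum, started from $(X_{\tau-},M_{\tau-},L_{\tau-})=(x,m,0)$, satisfy
\begin{equation}\label{sko}
X_t\in[M_t,b(M_t)]\cap[0,\mb],\qquad\int_{[\tau,t]}\mathbf 1_{\{X_s<b(M_s)\}}\dd L_s=0.
\end{equation}
It satisfies $X_\tau=x\wedge b(m\wedge\mb)$ and is continuous after $\tau$.
\end{proposition}

Let $L^*$ be this control for $\tau=0$. When $a:=m\wedge u^*>\mb$, define also a control $L^\varepsilon$ for each $\varepsilon>0$. It extracts $x-a$ at time $0$, then extracts at rate $1/\varepsilon$ until $\tau_{\mb}$, and then follows Proposition \ref{reflect} from the state $(\mb,\mb)$. Finally, let
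\[
\ell(m):=\int_{\mb}^{m\vee\mb}[U(y)-U(\mb)-(y-\mb)]f(y)\dd y\ge0.
\]
Because $U'\ge1$ is nonincreasing, $\ell(m)=0$ if and only if $m\wedge\yb\le\mb$ or $U'(\mb)=1$.

\begin{theorem}\label{main}
Under Assumptions {\rm\ref{A1}--\ref{A5}}, the following holds for every $(x,m)\in\CJ$.
\begin{itemize}
\item[(i)] $V(x,m)=W(x,m)$ and $\overline V(x)=W(x,x)+[1-F(x)]U(x)$.
\item[(ii)] $V(x,m;L^*)=W(x,m)-\ell(m)$. In particular, $L^*$ is optimal in \eqref{V} if $m\le\mb$ or $u^*\le\mb$.
\item[(iii)] If $m>\mb$ and $u^*>\mb$, then $V(x,m;L^\varepsilon)=W(x,m)-\mathcal O(\varepsilon)$ as $\varepsilon\to0$.
\item[(iv)] Problem \eqref{V} has an optimal control if and only if $m\wedge\yb\le\mb$ or $U'(\mb)=1$.
\end{itemize}
\end{theorem}

\begin{pf}
Lemma \ref{verif} gives $V\le W$. Let $R:=1+x\vee\mb$.

\smallskip
\emph{Step 1: The loss of $L^*$.} By \eqref{zero} and \eqref{sko}, $\Lambda$ is constant after time $0$. For the initial jump, the first integral in \eqref{j} vanishes, because $y\ge b(y\wedge m)$ for $X_0<y\le x$. The second integral is $\ell(m)$. As $X\le\mb<R$ up to $\tau_0$, both bounds in \eqref{loss} equal $\ell(m)$. This proves the identity in (ii), and optimality when $\ell(m)=0$ follows from $V\le W$.

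\smallskip
\emph{Step 2: The loss of $L^\varepsilon$.} Here $R=x+1$. The initial jump has zero loss: the first integral in \eqref{j} vanishes as before, and the second vanishes because either $a=m$ or $U'=1$ on $[a,m]$. Up to $\tau_{\mb}$ we have $X\ge M\ge b(M)$, so $W_x=F$ and only the $\mathrm ds$-term of $\Lambda$ remains. After $\tau_{\mb}$, the loss is constant and $X\le\mb$. With $\zeta:=\tau_{\mb}\wedge\theta_R$, inequality \eqref{loss} gives
\[
0\le W(x,m)-V(x,m;L^\varepsilon)\le C\,\big(\EE[\zeta]+\PP[\theta_R<\tau_{\mb}]\big),
\]
with $C$ independent of $\varepsilon$. Let $g(z):=[(z-x)^+]^3$, and let $K>0$ bound $|\mu|$ and $|\CL g|$ on $[0,R]$. Then
\[
0\le\EE[X_{\zeta\wedge n}]\le a+(K-1/\varepsilon)\,\EE[\zeta\wedge n],
\]
so that $\EE[\zeta]\le a\varepsilon/(1-K\varepsilon)$ for $\varepsilon<1/K$. Since $g(a)=0$, $g(R)=1$, and $g'\ge0$, Dynkin's formula gives
\[
\PP[\theta_R<\tau_{\mb}]\le\EE[g(X_\zeta)]=\EE\left[\int_0^\zeta(\CL g-g'/\varepsilon)(X_s)\dd s\right]\le K\,\EE[\zeta].
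\]
This proves (iii).

\smallskip
\emph{Step 3: The values.} Steps 1 and 2 give $V=W$. Since $U'\ge1$, we have $L_0+U(x-L_0)\le U(x)$, so Proposition \ref{markov} gives $\overline V(x)\le W(x,x)+[1-F(x)]U(x)$. For the converse, take $m=x$, and use $L^*$ if $x\wedge u^*\le\mb$ and $L^\varepsilon$ otherwise. These controls either do not jump, or jump within $[u^*,\infty)$. In both cases $L_0+U(x-L_0)=U(x)$, and (i) follows.

\smallskip
\emph{Step 4: Existence.} If $\ell(m)=0$, then $L^*$ is optimal. Conversely, let $m>\mb$ and let $L$ be optimal. By \eqref{loss}, $\Lambda$ vanishes almost surely. If $X_0>\mb$, then by right-continuity $X\ge M>b(M)$ on an initial time interval, and $\Lambda$ increases there by \eqref{zero}. Hence $X_0\le\mb$ almost surely. By \eqref{j} and $U'\ge1$, we conclude that $0=j(x,m,X_0)\ge\ell(m)$.
\end{pf}

The quantity $\ell(m)$ is the expected cost of overshooting a tipping point that lies between $\mb$ and $m$. When it is positive, a jump to $\mb$ is costly, and so is any time spent above $\mb$. Fast extraction avoids the first cost and makes the second one small.

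\section{Concluding Remarks}

The analysis has been reduced to the formula \eqref{v}, the monotone equation \eqref{w}, and the loss estimate \eqref{loss}. The initial condition $b(0)=x^0$ need not be guessed, since it is forced by $w(0)=0$. Likewise, the regimes $m\le\mb$ and $m>\mb$ need not be pasted together, since they correspond to $b$ lying above or below the diagonal.

Assumption \ref{A5} is used only in Proposition \ref{boundary}(iii), to show that $b$ crosses the diagonal once and with slope less than one. The construction of $W$ and the bound $V\le W$ therefore hold under Assumptions \ref{A1}--\ref{A4} alone. We have not studied the optimal policy when several crossings occur.

\section*{Appendix: Proof of Proposition \ref{reflect}}

We use two standard results.
\begin{itemize}
\item[(a)] Let $\xi$ be continuous with $\xi_0\le0$. Then $k_t=\sup_{s\le t}\xi_s^+$ is the only continuous nondecreasing $k\ge\xi$ that starts from $0$ and increases only on $\{k=\xi\}$ (Skorokhod's lemma, \cite[Lemma 3.6.14]{KS}).
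\item[(b)] Consider an sde whose coefficients are nonanticipative, possibly random, functionals of the path of the unknown, and are Lipschitz for the uniform norm $\|\cdot\|_t$ on each $[0,t]$. It has a strong solution, which is unique up to any stopping time \cite[Chapter V, Theorem 7]{Protter}.
\end{itemize}
Extend $\mu$ and $\sigma$ to Lipschitz functions on $\RR$, and shift time so that $\tau=0$.

\paragraph{Step 1: Jumps}
At a jump time $s$, condition \eqref{sko} forces $X_s=b(M_s)$. If $M$ also jumps, then $X_s=M_s$, so $M_s=\mb<M_{s-}$. If it does not, then $X_{s-}>b(M_{s-})$. By \eqref{sko}, both cases are impossible for $s>0$, and for $s=0$ they give $X_0=x\wedge b(m\wedge\mb)$. It remains to find a unique continuous solution from a state with $m\le\mb$ and $m\le x\le b(m)$. For such a solution, $X\le\mb$ follows from $X\le b(M)$.

\paragraph{Step 2: Barriers of Small Slope}
Replace $b$ by a function $l:\RR\to\RR$ with Lipschitz constant $c<1$ and $l(m)\ge x$, and let $Z:=X+L$. By (a), $L$ reflects $X$ at $l(M)$ if and only if $L=\Phi(Z,L)$, where
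\[
\Phi(z,k)_t:=\sup_{s\le t}\Big[z_s-l\Big(m\wedge\inf_{u\le s}(z_u-k_u)\Big)\Big]^+.
\]
We have $\|\Phi(z,k)-\Phi(\tilde z,\tilde k)\|_t\le(1+c)\|z-\tilde z\|_t+c\|k-\tilde k\|_t$. So, for each continuous $z$ with $z_0=x$, the map $\Phi(z,\cdot)$ has a unique fixed point $\mathcal K(z)$ among continuous paths starting from $0$. The map $\mathcal K$ is nonanticipative and $\frac{1+c}{1-c}$-Lipschitz. The problem becomes
\[
\mathrm dZ_t=\mu(Z_t-\mathcal K(Z)_t)\dd t+\sigma(Z_t-\mathcal K(Z)_t)\dd B_t,\qquad Z_0=x,
\]
which has a unique strong solution by (b). The same holds from a stopping time, with data $(x,m,l)$ known at that time.

\paragraph{Step 3: Localization}
By Proposition \ref{boundary}, there are $c<1$ and $\kappa\in(0,\mb/2)$ such that $b$ is $c$-Lipschitz on $[\mb-2\kappa,\mb]$. Choose $\delta\in(0,\kappa]$ such that $b(y)-y>2\delta$ on $[0,\mb-\kappa]$. A \emph{run} from $(x,m)$ lasts until $|X-x|=\delta$ or $X=0$. During a run, the problem coincides with one covered by Step 2.
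\begin{itemize}
\item If $m\ge\mb-\kappa$, then $M$ stays in $[\mb-2\kappa,\mb]$. Take $l=b$ on this interval, extended by constants.
\item If $m<\mb-\kappa$, take $l\equiv b(m)$. The two barriers agree when $M_t=m$. When $M_t<m$, we have $M_t\ge x-\delta$, so $X_t\le M_t+2\delta<b(M_t)\le b(m)$ and neither barrier is touched.
\end{itemize}
Each run thus has a unique strong solution, and we concatenate the runs until $\tau_0$.

Suppose that infinitely many runs end before a finite time. Since $X$ stays in $[0,\mb]$, infinitely many of them raise $X$ by $\delta$, and hence raise $X+L$ by at least $\delta$. But $X+L=x+\int\mu(X)\dd s+\int\sigma(X)\dd B$ has bounded integrands, so it converges almost surely at the accumulation time. This event therefore has probability zero, and the solution exists and is unique up to $\tau_0$. \hfill$\blacksquare$

\end{document}
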